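# Characterizing the Representer Theorem for Vector-Valued Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Cheng, Schuurmans and Szepesvári (2013) showed that a regularizer satisfies the representer theorem for all linear measurements exactly when it is a weakly increasing function of the norm. They left the case of vector-valued kernels open. We characterize the regularizers that satisfy the representer theorem for the point evaluations of one fixed matrix-valued kernel, assuming nothing about the regularizer. The kernel is strictly positive definite, and its feature map is Hölder continuous with exponent above 1/2 along some arc from each point. The result fails at exponent 1/2. The characterization is a monotonicity condition determined by the symmetries of the kernel. It reduces to weak increase in the norm exactly when the kernel is irreducible, and for multi-task kernels it becomes an explicit condition involving Gram matrices.

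## 1. Introduction

Kernel methods with several outputs are built on a positive definite kernel $\Gamma:\mathcal X\times\mathcal X\to\mathbb R^{p\times p}$ and its reproducing kernel Hilbert space (RKHS) $\mathcal H$ of $\mathbb R^p$-valued functions (Micchelli & Pontil, 2005). Given a loss $L_n$ and a regularizer $\Omega:\mathcal H\to\bar{\mathbb R}=\mathbb R\cup\{\infty\}$, one solves

$$\min_{f\in\mathcal H}\;L_n\big(f(x_1),\dots,f(x_n)\big)+\Omega(f).\tag{1}$$

The problem is tractable when a representer theorem allows the search to be restricted to expansions $\sum_i\Gamma(\cdot,x_i)c_i$. Following Argyriou et al. (2009), who treated differentiable regularizers, and Dinuzzo & Schölkopf (2012), who treated lower semicontinuous (l.s.c.) ones, Yu et al. (2013, Theorem 2) obtained the following characterization.

**Theorem 1 (Yu et al.)** *Let $\mathcal H$ be an inner product space of dimension at least two. A function $\Omega:\mathcal H\to\bar{\mathbb R}$ has a minimizer in $\operatorname{span}\{f_1,\dots,f_n\}$ under every feasible system of constraints $\langle f,f_i\rangle=y_i$, with $f_i\in\mathcal H$, iff*

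$$\|g\|<\|f\|\;\Rightarrow\;\Omega(g)\le\Omega(f).\tag{2}$$

The necessity of (2) is proved by using arbitrary elements of $\mathcal H$ as data. Problem (1) supplies only point evaluations, and for $p>1$ it supplies them in blocks of $p$. This hypothesis is much weaker, and it need not imply (2). For example, if $\Gamma=\kappa I_p$ for a scalar kernel $\kappa$, one may penalize the components of $f$ separately. Yu et al. close their paper by noting that for vector-valued kernels they have only a sufficient condition.

We give a necessary and sufficient condition for every $p$ and every $\Omega$, under assumptions (A1) and (A2) below on the kernel. Let $\mathcal A$ be the algebra of operators that commute with all the interpolation projections of $\Gamma$. The role of the norm passes to the family of seminorms $\|Af\|$, $A\in\mathcal A$. For l.s.c. regularizers the condition reads

$$\big(\forall A\in\mathcal A,\ \|Ag\|\le\|Af\|\big)\;\Rightarrow\;\Omega(g)\le\Omega(f).\tag{3}$$

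For general regularizers we determine exactly the pairs $(f,g)$ for which $\Omega(g)\le\Omega(f)$ is forced. When $\mathcal A$ contains no nontrivial orthogonal projection, point evaluations alone force (2) for every $f$ and every finite kernel expansion $g$. On the inner product space of such expansions, the whole conclusion of Theorem 1 then follows from the weaker hypothesis.

Section 2 fixes the setting and reviews earlier results. Section 3 contains the main theorem, its proof and its consequences. Section 4 treats multi-task kernels, and Section 5 lists what remains open.

## 2. Previous Work

All spaces are real. Define $K_x:\mathbb R^p\to\mathcal H$ by $K_xu=\Gamma(\cdot,x)u$, so that $K_x^*f=f(x)$ and $\Gamma(x,y)=K_x^*K_y$. The letters $R$ and $S$ always denote finite subsets of $\mathcal X$. Put

$$V_S=\sum_{x\in S}K_x\mathbb R^p,\qquad \mathcal H_0=\bigcup_SV_S .$$

The space $\mathcal H_0$ is dense in $\mathcal H$. Let $P_S$ be the orthogonal projection onto $V_S$ and let $Q_S=1-P_S$. Then $P_Sf=P_Sg$ iff $f=g$ on $S$. We omit braces around singletons.

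An *arc* is an injective map $\gamma:[a,b)\to\mathcal X$ such that $\|K_{\gamma(s)}-K_{\gamma(t)}\|\le C|s-t|^\alpha$ for some $C$ and some $\alpha>1/2$. Its *origin* is $\gamma(a)$. We identify an arc with its parameter interval. Unless stated otherwise, we assume:

**(A1)** $\Gamma$ is strictly positive definite, i.e., $\dim V_S=p|S|$ for all $S$.

**(A2)** Every point of $\mathcal X$ is the origin of an arc.

By (A1), $V_R\cap V_S=V_{R\cap S}$. Assumption (A2) holds on open subsets of $\mathbb R^d$, on cubes and on spheres whenever, locally,

$$\operatorname{tr}\big(\Gamma(x,x)+\Gamma(y,y)-2\Gamma(x,y)\big)\le C|x-y|^{1+\varepsilon}.$$

This covers all $C^2$ kernels and the Matérn kernels with $\nu>1/2$. We do not assume stationarity of $\Gamma$, a product form for $\Gamma$, or connectedness of $\mathcal X$.

As in Argyriou et al. (2009) and Yu et al. (2013), we work with the interpolation problem

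$$\min_{f\in\mathcal H}\Omega(f)\quad\text{s.t. } f(x)=y_x,\ x\in S.\tag{4}$$

**Definition 1** *The function $\Omega$ is admissible if, for all nonempty $S$ and all feasible $(y_x)$, problem (4) has a minimizer in $V_S$. It is strictly admissible if, in addition, no minimizer lies outside $V_S$.*

Existence of the minimizer is part of the definition, and this is also how we read Theorem 1. If problems without minimizers were disregarded, $-\|\cdot\|$ would be admissible. The first step is the usual one, due in its original form to Argyriou et al. (2009).

**Proposition 1** *$\Omega$ is admissible iff $\Omega(P_Sf)\le\Omega(f)$ for all $f$ and all nonempty $S$. It is strictly admissible iff this inequality is strict whenever $P_Sf\ne f$.*

*Proof:* If $f$ is feasible for (4), then $P_Sf$ is the only feasible point of $V_S$. ∎

In particular, an admissible $\Omega$ yields a representer theorem for (1) with any loss.

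Later work has extended Theorem 1 in two ways. Schlegel (2018a;b) studied Banach spaces, still with arbitrary functionals as data. Argyriou & Dinuzzo (2014) and Diwale & Jones (2018) characterized general representer theorems, including vector-valued ones, through *orthomonotonicity*. That condition is the counterpart of Proposition 1, and it leaves open which functions satisfy it for a given kernel. This is the question we answer.

Several ideas in our proof come from elsewhere. Moving a vector by many nearby projections is the rotation argument of Dinuzzo & Schölkopf (2012) and Yu et al. (2013). For subspaces it is known in physics as holonomy induced by measurements (Anandan & Pines, 1989). The observation that compression can enlarge a Lie algebra of available motions appears in Burgarth et al. (2014). We also use the point-removal estimate of Young (1936) and the dilation of Halmos (1950). Lemma 3 is a compact real version of a known principle, that large irreducible linear groups generated by low-rank perturbations of the identity are classical in the connected case (Hall et al., 1992; Guralnick & Saxl, 2003). We prove the version we need.

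## 3. Complete Characterization

We begin with the obstruction to (2). Let $\mathcal A$ be the algebra of bounded operators on $\mathcal H$ that commute with every $P_x$. It is closed under adjoints and preserves each $V_S$, so it commutes with each $P_S$. Hence $f\mapsto\|Af\|$ is admissible for every $A\in\mathcal A$.

We also need *conditional kernels*. For a finite set $R$, the kernel $\Gamma^R(x,y)=K_x^*Q_RK_y$ on $\mathcal X\setminus R$ has RKHS $Q_R\mathcal H$. It satisfies (A1) and (A2), since an arc that avoids $R$ is also an arc for $\Gamma^R$. A superscript $R$ marks the objects attached to $\Gamma^R$. For $S\supseteq R$,

$$V^R_{S\setminus R}=V_S\ominus V_R,\qquad P_S=P_R+P^R_{S\setminus R}.\tag{5}$$

**Definition 2** *For $f\in\mathcal H$ and $g\in\mathcal H_0$, write $g\lhd f$ if there are a finite set $R$, possibly empty, and a number $0\le r<1$ such that $f=g$ on $R$ and*

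$$\|AQ_Rg\|\le r\,\|AQ_Rf\|\qquad\text{for all }A\in\mathcal A^R.\tag{6}$$

The case $R=\emptyset$ is the analogue of $\|g\|<\|f\|$. Nonempty sets $R$ account for the borderline pairs, where some of the seminorms agree. Let $\mathcal P$ be the set of finite products $P_{S_m}\cdots P_{S_1}$ with $m\ge1$ and all $S_i$ nonempty. Our main result is the following.

**Theorem 2** *Assume (A1) and (A2). Then $g\lhd f$ iff $g\in\mathcal Pf$. Consequently, a function $\Omega:\mathcal H\to\bar{\mathbb R}$ is admissible iff*

$$g\lhd f\;\Rightarrow\;\Omega(g)\le\Omega(f),\tag{7}$$

*and it is strictly admissible iff*

$$g\lhd f,\ g\ne f\;\Rightarrow\;\Omega(g)<\Omega(f).\tag{8}$$

No further comparison between two values of $\Omega$ is forced. Indeed, the function equal to $0$ on $\{f\}\cup\mathcal Pf$ and to $1$ elsewhere is admissible.

The proof has two stages. We first identify the closure $\overline{\mathcal P}$ of $\mathcal P$ in operator norm (Proposition 2). We then replace approximation by equality (Proposition 3), which is necessary because $\Omega$ has no continuity.

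The set $\overline{\mathcal P}$ is a semigroup of contractions closed under adjoints. Call $U\in\overline{\mathcal P}$ a *transport* from $S$ to $S'$ if $U^*U=P_S$ and $UU^*=P_{S'}$. Operators on subspaces are always extended by zero. The transports from $S$ to itself form a closed subgroup $G_S$ of the orthogonal group of $V_S$. We write:

- $\mathfrak g_S$ for the Lie algebra of $G_S$;
- $\mathfrak n_S$ for the span of the elements of $\mathfrak g_S$ of rank at most $2p$;
- $\mathcal B_S$ for the $*$-algebra of operators on $V_S$ that commute with $\mathfrak n_S$.

Conjugation by a transport carries these objects at $S$ to those at $S'$. In particular $\mathfrak n_S$ is an ideal of $\mathfrak g_S$. For $\emptyset\neq R\subsetneq S$ we have

$$P_R\,\mathfrak n_S\,P_R\subseteq\mathfrak n_R,\qquad \mathfrak n^R_{S\setminus R}\subseteq\mathfrak n_S.\tag{9}$$

For the first inclusion, let $\xi\in\mathfrak g_S$. The operators $(P_Re^{t\xi/k}P_R)^k$ lie in $\overline{\mathcal P}$ and converge on $V_R$ to the orthogonal map $\exp(tP_R\xi P_R)$. So $P_R\xi P_R\in\mathfrak g_R$, and its rank is at most that of $\xi$. For the second, (5) shows that $P_R+U\in G_S$ whenever $U\in G^R_{S\setminus R}$.

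**Lemma 1** *Let $I$ be an arc, let $S_0\subset I$ have $n$ points, and let $B\in\mathcal B_{S_0}$. There are operators $B_S\in\mathcal B_S$, one for each $n$-point set $S\subset I$, all orthogonally equivalent to $B$ and with $B_{S_0}=B$, such that*

$$P_RB_SP_R\ \text{ and }\ P_RB_S^*B_SP_R\ \text{ do not depend on the choice of }S\supseteq R.\tag{10}$$

*Proof:* Identify the $n$-point subsets of $I$ with the convex set $\Delta=\{t_1<\dots<t_n\}\subset I^n$. By (A1) the Gram matrices are invertible, so $S\mapsto P_S$ is locally $\alpha$-Hölder on $\Delta$.

*Step 1: moving one point.* Let one coordinate run over $[c,d]$ inside $\Delta$ while the others stay fixed, and let $\Pi_t$ be the corresponding projections. For $s<t<u$,

$$\|\Pi_u\Pi_s-\Pi_u\Pi_t\Pi_s\|=\|(\Pi_u-\Pi_t)(1-\Pi_t)(\Pi_s-\Pi_t)\|\le C(u-s)^{2\alpha}.$$

A partition of $[s,u]$ into $m\ge2$ intervals has an interior point whose neighbors are at most $2(u-s)/(m-1)$ apart. Remove such points one at a time. Since $\sum_m m^{-2\alpha}<\infty$, the ordered product of projections over any partition of $[s,u]$ lies within $C'(u-s)^{2\alpha}$ of $\Pi_u\Pi_s$.

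Refining a partition $(s_k)$ of $[c,d]$ therefore changes its product by at most $C'\sum_k(s_{k+1}-s_k)^{2\alpha}$. As $2\alpha>1$, the products converge to some $\tau\in\overline{\mathcal P}$ when the mesh tends to zero, and $\|\tau-\Pi_d\Pi_c\|\le C'(d-c)^{2\alpha}$.

Starting from a unit vector in the range of $\Pi_c$, the $k$th step lowers the squared norm by at most $C(s_{k+1}-s_k)^{2\alpha}$. Thus $\tau$ is a transport. We call $\tau$ and $\tau^*$ *moves*. A move fixes $V_x$ pointwise for each unmoved point $x$, and consecutive moves of the same coordinate compose to a single move.

*Step 2: independence of the path.* Any two elements of $\Delta$ are joined by finitely many moves, so the groups $G_S$ are all orthogonally equivalent. By the closed subgroup theorem there is a single $\varepsilon\in(0,1)$ such that, whenever $U\in G_S$ and $\|U-P_S\|<\varepsilon$, the power series $\log U$ lies in $\mathfrak g_S$.

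By Step 1, each point of $\Delta$ has a box neighborhood in which four moves around any coordinate rectangle produce such a $U$. This $U$ fixes $V_x$ pointwise for $n-2$ points $x$. Hence $\log U$ has rank at most $2p$ and lies in $\mathfrak n_S$, so $U$ commutes with $\mathcal B_S$.

Let moves act on the algebras $\mathcal B_S$ by conjugation. Within one box, moves of different coordinates can now be interchanged and moves of the same coordinate can be merged. The action of a sequence of moves in the box thus depends only on its endpoints. These identifications agree on intersections of boxes, and $\Delta$ is simply connected, so the same is true in all of $\Delta$. Let $B_S$ be the image of $B$ under any sequence of moves from $S_0$ to $S$. It depends continuously on $S$, and $B\mapsto B_S$ is a $*$-isomorphism.

*Step 3: proof of (10).* It suffices to show that $K_x^*B_SK_y$ is the same for all $S\ni x,y$, because this can then be applied to $B^*B$ as well. Moves of the other points do not change this matrix. It therefore equals $b_{ij}(x,y)$, where $i,j$ are the positions of $x,y$ in $S$ and $b_{ij}$ is continuous.

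Any two possible pairs of positions are linked by steps in which one other point crosses $x$ or $y$. Suppose that $x\neq y$ and that the crossing changes $(i,j)$ to $(i+1,j)$. Choose $S$ with $x$, $x+\eta$ and $y$ in positions $i$, $i+1$ and $j$. Then

$$\|b_{ij}(x,y)-b_{i+1,j}(x+\eta,y)\|\le\|K_x-K_{x+\eta}\|\,\|B\|\,\|K_y\|.$$

Letting $\eta\downarrow0$ gives $b_{ij}(x,y)=b_{i+1,j}(x,y)$. A crossing of $y$ is symmetric. If $x=y$, compare $b_{ii}(x,x)$ with $b_{i+1,i+1}(x+\eta,x+\eta)$ in the same way. ∎

Property (10) severely restricts the small invariant subspaces of $\mathfrak n_S$.

**Lemma 2** *Let $S$ be an $n$-point subset of an arc $I$, and let $E\subseteq V_S$ be $\mathfrak n_S$-invariant of dimension $e$, where $n\ge2e+3$. Then $E\cap V_{S\setminus y}=\{0\}$ for every $y\in S$.*

*Proof:* Let $B\in\mathcal B_S$ be the projection onto $E$. Lemma 1 gives projections $B_{S'}$ of rank $e$.

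*Claim: If $z\in S'$, $R\subseteq S'\setminus z$, $v\in V_R$ and $h=B_{S'}v\in V_{S'\setminus z}$, then $h\in V_R$.*

Let $S''$ be obtained from $S'$ by replacing $z$ with any $z'\in I\setminus S'$. By (10), $B_{S''}v$ has norm $\|h\|$, and its projection onto $V_{S'\setminus z}$ is $h$. Hence $B_{S''}v=h$. So for each $t\in I$, the equality $(B_{S''}v)(t)=h(t)$ holds for one $n$-point set $S''\supseteq R\cup t$, and by (10) for all of them.

It follows that $B_{S''}v=P_{S''}h$ for every $n$-point set $S''\supseteq R$ in $I$. This vector has norm $\|h\|$, so $h\in V_{S''}$. Choosing $S''$ with $S''\cap S'=R$ proves the claim.

Now let $v\in E\cap V_{S\setminus y}$. Choose $R_1\subseteq S\setminus y$ with $|R_1|\le e$ and $BV_{R_1}=BV_{S\setminus y}$. Then $v\in BV_{R_1}$, and the claim gives $v\in V_{R_1}$. Put $R=R_1\cup y$. Since $BV_R=E$, the operator $P_RBP_R$ has rank $e$.

Shift the points of $R$ slightly to the right to obtain a set $R'$ disjoint from $R$. Take an $n$-point set $S'\supset R\cup R'$ in $I$ and a point $z\in S'\setminus(R\cup R')$. By (10), $P_{R'}B_{S'}P_{R'}$ lies within $2\|P_R-P_{R'}\|$ of $P_RBP_R$, so it has rank $e$ if the shift is small. Thus $B_{S'}V_{R'}$ is the whole range of $B_{S'}$.

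This range contains $v$, because $\|B_{S'}v\|=\|Bv\|=\|v\|$. As $v\in V_{S'\setminus z}$, the claim gives $v\in V_{R'}$. Therefore $v\in V_R\cap V_{R'}=\{0\}$. ∎

The large invariant subspaces are described by Lie theory.

**Lemma 3** *For each $q\ge1$ there is $N(q)$ with the following property. Let $V$ be a Euclidean space, let $\mathfrak n\subseteq\mathfrak{so}(V)$ be a Lie algebra spanned by elements of rank at most $q$, and let $E\subseteq V$ be an irreducible submodule with $\dim E>N(q)$. Then $\mathfrak n$ has a simple ideal $\mathfrak s$ such that $(\mathfrak s,E)$ is isomorphic to one of*

$$(\mathfrak{so}(m),\mathbb R^m),\qquad(\mathfrak{su}(m),\mathbb C^m),\qquad(\mathfrak{sp}(m),\mathbb H^m).\tag{11}$$

*The span $\mathfrak sV$ is the isotypic component of $E$, the algebras $\mathfrak s$ and $\mathfrak n$ have the same commutant on it, and $\mathfrak s$ vanishes on its orthogonal complement. In particular, $\dim\mathfrak nw\ge\dim E-1$ for every nonzero $w\in E$.*

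*Proof:* The algebra $\mathfrak n$ is the direct sum of its center and compact simple ideals. Take $N(q)\ge q$, and choose $\xi\in\mathfrak n$ of rank at most $q$ with $\xi E\ne0$. The kernel of $\xi|_E$ is nonzero and proper, so $\xi|_E$ does not commute with $\mathfrak n|_E$. Hence $[\xi,\mathfrak s]E\ne0$ for some simple ideal $\mathfrak s$. It follows that $E=\mathfrak sE\subseteq\mathfrak sV$ and that the component $\xi_{\mathfrak s}$ of $\xi$ in $\mathfrak s$ is nonzero. By skewness, $(\mathfrak sV)^\perp$ is the joint kernel of $\mathfrak s$.

Complexify, and take a Cartan subalgebra of $\mathfrak s_{\mathbb C}$ containing $\xi_{\mathfrak s}$. Let $\ell$ be its dimension, and choose a root $\beta$ with $\beta(\xi_{\mathfrak s})\ne0$. The root vectors $e_{\pm\beta}$ are multiples of $[\xi,e_{\pm\beta}]$, so they have rank at most $2q$ on $V_{\mathbb C}$. Then $h_\beta=[e_\beta,e_{-\beta}]$ has rank at most $4q$. Its Weyl conjugates have the same rank and span the Cartan subalgebra. Taking one more bracket shows that every root vector has rank at most $8q$.

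Each irreducible summand $U$ of the $\mathfrak s_{\mathbb C}$-module $(\mathfrak sV)_{\mathbb C}$ is faithful, so there are at most $8q$ summands. Each $U$ is spanned by a highest weight vector and the ranges of the $\ell$ simple lowering operators. Thus

$$\dim U\le1+8q\ell,\qquad\dim E\le8q(1+8q\ell).$$

A large $N(q)$ therefore forces a large $\ell$.

For $\ell\ge9$ the algebra $\mathfrak s_{\mathbb C}$ is classical, and each nontrivial irreducible module other than the standard one and its dual has dimension at least $\ell^2/2$. This is a standard consequence of Weyl's dimension formula (Fulton & Harris, 1991, §24). So for large $N(q)$, the real $\mathfrak s$-module $\mathfrak sV$ is a sum of copies of one module in (11), whose dimension exceeds $2q$.

Let $\theta$ be an $\mathfrak s$-endomorphism of $\mathfrak sV$, and let $\zeta\in\mathfrak n$ have rank at most $q$. On $\mathfrak sV$, the operator $[\theta,\zeta]=[\theta,\zeta-\zeta_{\mathfrak s}]$ commutes with $\mathfrak s$. Its range is an $\mathfrak s$-submodule of dimension at most $2q$, so it is zero. Hence the two commutants agree. It follows that $E$ is $\mathfrak s$-irreducible and that $\mathfrak sV$ is its isotypic component under $\mathfrak n$.

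The last assertion holds because $SO(m)$, $SU(m)$ and $Sp(m)$ are transitive on spheres. ∎

The next two lemmas combine these facts with (9).

**Lemma 4** *There is $n_0$, depending only on $p$, such that if $R$ lies on an arc and $|R|\ge n_0$, then $\mathfrak n_R$ annihilates no nonzero vector of $V_R$.*

*Proof:* Put $N=\max\{N(2p),p+1\}$ and $n_0=2(p+N)+2$. Suppose that $w\in V_R$ and $\mathfrak n_Rw=0$. Add one more point of the arc to $R$ to form $S$. By (9), $\mathfrak n_Sw\subseteq V_S\ominus V_R$, so $\dim\mathfrak n_Sw\le p$.

Split $V_S$ into orthogonal irreducible $\mathfrak n_S$-modules. By Lemma 3, $w$ has no component in a summand of dimension above $N$. So $w$ lies in the sum $F$ of the remaining summands.

Build $F$ one summand at a time. A partial sum that meets $V_R$ trivially has dimension at most $p$. The next partial sum then has dimension at most $p+N$, so by Lemma 2 it also meets $V_R$ trivially. Hence $w\in F\cap V_R=\{0\}$. ∎

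**Lemma 5** *Let $S=S_1\cup\dots\cup S_c$, where the $S_j$ lie on pairwise disjoint arcs and each has $n>n_0$ points. Then $\mathcal B_S$ commutes with $P_x$ for all $x\in S$, and every nonzero $\mathfrak n_S$-invariant subspace of $V_S$ has dimension at least $n$.*

*Proof:* Let $B\in\mathcal B_S$. Since $\mathcal B_S$ is closed under adjoints, the first assertion amounts to $BV_x\subseteq V_x$.

Suppose first that $c=1$, and use the family from Lemma 1. Given $x$ on the arc, take an $n$-point set $S'$ whose first point is $x$. By (9) and Lemma 4 for $\Gamma^x$, the subalgebra $\mathfrak n^x_{S'\setminus x}$ of $\mathfrak n_{S'}$ has joint kernel exactly $V_x$ in $V_{S'}$. So $B_{S'}$ preserves $V_x$, that is, $\|B_{S'}v\|=\|P_xB_{S'}v\|$ for $v\in V_x$. By (10) the same holds for every $n$-point set containing $x$.

If $B$ is an orthogonal projection, then $\operatorname{tr}(P_xB_{S'}P_x)$ is therefore an integer, independent of $S'\ni x$. It is continuous in $x$, as one sees by putting two nearby points in the same $S'$. So it is constant along the arc, and $\operatorname{rank}B=\sum_{x\in S}\dim BV_x$ is a multiple of $n$.

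For $c>1$, put $R_j=S\setminus S_j$. By (9) and Lemma 4, $V_{R_j}$ is the joint kernel of $\mathfrak n^{R_j}_{S_j}\subseteq\mathfrak n_S$. Hence $B$ commutes with $P_{R_j}$, and its restriction to $V_S\ominus V_{R_j}$ lies in $\mathcal B^{R_j}_{S_j}$. By the case $c=1$ for $\Gamma^{R_j}$, the operator $B$ preserves $V_{R_j\cup x}$ for each $x\in S_j$. It therefore preserves

$$V_{R_j\cup x}\cap\bigcap_{i\ne j}V_{R_i}=V_x .$$

Finally, a nonzero orthogonal projection $B\in\mathcal B_S$ is nonzero on some $V_x$, say with $x\in S_j$. The map $Q_{R_j}$ commutes with $B$ and is injective on $V_x$. So $B$ is nonzero on $V_S\ominus V_{R_j}$, where its rank is a multiple of $n$. ∎

Let $\mathcal M$ be the algebra of bounded operators that commute with $\mathcal A$. It contains $\mathcal P$.

We record how to find copies of an $\mathcal A$-module. If $y$ is close to $x$ on an arc with origin $x$, then $P_y:V_x\to V_y$ is an isomorphism of $\mathcal A$-modules. Also $V_S\ominus V_R\cong\bigoplus_{y\in S\setminus R}V_y$ for $S\supseteq R$. By polar decomposition, isomorphic modules are isometrically isomorphic. Adding $k$ nearby points for each point of $R$, we conclude:

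$$\text{for all }R\text{ and }k\text{ there is }S\supseteq R\text{ with }V_S\ominus V_R\cong V_R^{\oplus k}\text{ isometrically.}\tag{12}$$

**Proposition 2** *$\overline{\mathcal P}$ is the set of all compact contractions in $\mathcal M$.*

*Proof:* One inclusion is clear. For the other, we first show that every skew $Z\in P_R\mathcal MP_R$ lies in $\mathfrak g_R$.

By von Neumann's bicommutant theorem, $Z$ is a strong limit of noncommutative polynomials in the $P_x$. Their compressions to $V_R$ form a finite-dimensional space, which is closed. Hence $Z=P_RWP_R$, where $W$ is a polynomial in the $P_x$ with $x$ in some finite set $R_1\supseteq R$.

Attach an arc to each point of $R_1$. Distinct points have distinct $K_x$, so the arcs are disjoint once they are short enough. Form $S\supseteq R_1$ by taking $n>\max\{n_0,N(2p),p|R|\}$ points on each arc. By Lemma 5, $Z$ and $P_R$ commute with $\mathcal B_S$, and Lemma 3 applies to every irreducible $\mathfrak n_S$-submodule of $V_S$.

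Thus $V_S$ is the orthogonal sum of the components $\mathfrak sV_S$, each preserved by $Z$ and $P_R$. Such a component is a sum of copies of $\mathbb K^m$, with $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$. Since $Z$ commutes with the commutant of $\mathfrak s$, it acts on all copies by the same $\mathbb K$-linear skew map. For $\mathbb K=\mathbb R$ or $\mathbb H$, this says that the restriction of $Z$ belongs to $\mathfrak s$.

For $\mathbb K=\mathbb C$, let $J$ be multiplication by $i$ on the component. The restriction of $Z$ lies in $\mathfrak u(m)$, in which $\mathfrak s$ is the hyperplane $\operatorname{tr}(J\,\cdot)=0$. The operator $J$ is central in $\mathcal B_S$, so $Z'=J(1-P_R)$ also lies in $\mathfrak u(m)$. The component has dimension at least $n>\dim V_R$, so $\operatorname{tr}(JZ')\ne0$. Adding a suitable multiple of $Z'$ puts the restriction of $Z$ in $\mathfrak s$ and does not change the compression to $V_R$.

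We have found $\xi\in\mathfrak n_S$ with $P_R\xi P_R=Z$, and (9) gives $Z\in\mathfrak g_R$. Consequently, for every nonempty $S$, the group $G_S$ contains the identity component of the group of $\mathcal A$-linear orthogonal maps of $V_S$.

Now let $T\in P_R\mathcal MP_R$ be a contraction. Use (12) to identify some $V_S$ with $V_R\oplus V_R$, and put

$$U_T=\begin{pmatrix}T&-(1-TT^*)^{1/2}\\ (1-T^*T)^{1/2}&T^*\end{pmatrix}.$$

This map is orthogonal and $\mathcal A$-linear. It depends continuously on $T$, which ranges over a convex set, and it is the identity for $T=P_R$. Hence $U_T\in G_S$, and $T=P_RU_TP_R\in\overline{\mathcal P}$.

Finally, any compact contraction $T\in\mathcal M$ is a norm limit of the operators $P_RTP_R$. ∎

**Proposition 3** *Let $f\in\mathcal H$ and $T\in\mathcal M$ with $\|T\|<1$. If $g=Tf\in\mathcal H_0$, then $g\in\mathcal Pf$.*

*Proof:* Choose a nonempty $R$ with $g\in V_R$, and replace $T$ by $P_RT$. The space $Y=P_R\mathcal Mf$ is finite-dimensional and contains $g$. If $Y=\{0\}$, then $g=P_Rf$. Otherwise, by splitting $V_R$ into orthogonal irreducible $\mathcal A$-modules, we find a basis $h_j=M_jf$, $1\le j\le k$, of $Y$ such that each $M_j\in\mathcal M$ has range in an irreducible submodule $L_j\subseteq V_R$.

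Form the external orthogonal sum $\mathcal E=V_R\oplus L_1\oplus\dots\oplus L_k$. Let $D_j(c)$ act on $\mathcal E$ as the scalar $c$ on the summand $L_j$ and as the identity on the other summands.

*Claim: For each $j$ there are an $\mathcal A$-linear isometry $\theta_j:\mathcal E\to\mathcal H$ and a continuous path $\Pi_j:[0,1]\to\mathcal P$ such that $\theta_j^*\Pi_j(\lambda)\theta_j=D_j(c_j(\lambda))$, with $c_j(0)=1>c_j(1)$.*

By (12), embed the summands other than $L_j$ isometrically in some $V_S$. The module $L_j$ embeds in $V_x$ for some $x\in R$. It therefore has an isometric copy $L\subseteq V_{S\cup y}\ominus V_S$, for a suitable $y\notin S$ on an arc from $x$. This defines $\theta_j$.

Let $y(\lambda)$ run along the arc from $y$ to some $y'\ne y$ without meeting $S$, and put $\Pi_j(\lambda)=P_{S\cup y(\lambda)}$. This projection fixes $V_S$ and preserves $V_S^\perp$. Its compression to the irreducible module $L$ is symmetric and $\mathcal A$-linear, so it is a scalar $c_j(\lambda)$. We have $c_j(0)=1$, and $c_j(1)<1$ because $L\cap V_{S\cup y'}=\{0\}$. The claim is proved.

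Fix $a_j\in(c_j(1),1)$ and $\rho\in(\|T\|,1)$. For $\varepsilon>0$ put $T_0=T-\varepsilon^2\sum_ja_jM_j$, and define $W_{\rm in}:\mathcal H\to\mathcal E$ and $W_{\rm out}:\mathcal E\to V_R$ by

$$W_{\rm in}h=(\rho^{-1}T_0h,\ \varepsilon M_1h,\dots,\varepsilon M_kh),\qquad W_{\rm out}(v,l_1,\dots,l_k)=\rho v+\varepsilon\sum_jl_j .$$

Choose $\varepsilon$ so small that both are contractions. By Proposition 2, the operators

$$C_0=\theta_1W_{\rm in},\qquad C_j=\theta_{j+1}\theta_j^*\quad(0<j<k),\qquad C_k=W_{\rm out}\theta_k^*$$

belong to $\overline{\mathcal P}$. For $\lambda\in[0,1]^k$, the claim gives

$$P_RC_k\Pi_k(\lambda_k)C_{k-1}\cdots C_1\Pi_1(\lambda_1)C_0f=g+\varepsilon^2\sum_j\big(c_j(\lambda_j)-a_j\big)h_j.\tag{13}$$

Replace each $C_j$ by a nearby element of $\mathcal P$. The left side of (13) then lies in $\mathcal Pf\cap Y$, so it equals $g+\sum_j\varphi_j(\lambda)h_j$ with continuous $\varphi_j$. If the replacements are close enough, $\varphi_j$ is still positive on the face $\lambda_j=0$ and negative on the face $\lambda_j=1$. By the Poincaré–Miranda theorem (see Kulpa, 1997), continuous functions on a cube with these signs have a common zero. At that zero the left side equals $g$. ∎

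*Proof of Theorem 2:* $\Leftarrow$: Let $g=P_{S_m}\cdots P_{S_1}f$ and $R=\bigcap_iS_i$. Then $g\in\mathcal H_0$, $f=g$ on $R$, and $Q_Rg=TQ_Rf$, where

$$T=(P_{S_m}-P_R)\cdots(P_{S_1}-P_R)$$

commutes with $\mathcal A^R$. As $T$ has finite rank, it attains its norm. If that norm were $1$, some unit vector would be fixed by every factor. It would lie in $\bigcap_iV_{S_i}\ominus V_R=\{0\}$, which is impossible. So (6) holds with $r=\|T\|<1$.

$\Rightarrow$: Let $g\lhd f$, and suppose first that $R=\emptyset$. By (6), the rule $Af\mapsto Ag$ defines a linear map of norm at most $r$ on $\mathcal Af$. Extend it by continuity to the closure, and by zero to the orthogonal complement. Both subspaces are $\mathcal A$-invariant, so the extension $T$ lies in $\mathcal M$, and $Tf=g$. Proposition 3 gives $g\in\mathcal Pf$.

For general $R$, the same argument for $\Gamma^R$ gives $Q_Rg=P^R_{S_m}\cdots P^R_{S_1}Q_Rf$. Since $P_Rg=P_Rf$, equation (5) yields $g=P_{R\cup S_m}\cdots P_{R\cup S_1}f$.

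The characterizations (7) and (8) now follow by applying Proposition 1 to one factor at a time. ∎

To use Theorem 2 one needs to know $\mathcal A$, which can be read off from the kernel. Put $\tilde K_x=K_x\Gamma(x,x)^{-1/2}$ and $\tilde\Gamma(x,y)=\tilde K_x^*\tilde K_y$.

**Proposition 4** *Under (A1) alone, the relation $A\tilde K_x=\tilde K_xa(x)$ identifies $\mathcal A$ with the $*$-algebra of bounded functions $a:\mathcal X\to\mathbb R^{p\times p}$ such that*

$$a(x)\tilde\Gamma(x,y)=\tilde\Gamma(x,y)a(y)\qquad\text{for all }x,y.\tag{14}$$

*Proof:* We have $P_x=\tilde K_x\tilde K_x^*$. Given $A\in\mathcal A$, put $a(x)=\tilde K_x^*A\tilde K_x$. Then both sides of (14) equal $\tilde K_x^*A\tilde K_y$.

Conversely, a bounded solution $a$ defines an operator $A$ on $\mathcal H_0$. By (14), its adjoint is the operator defined by $a^\top$. The eigenvalues of $A^*A$ on $V_S$ are those of the matrices $a(x)^\top a(x)$, $x\in S$, so $A$ is bounded. Both $A$ and $A^*$ preserve each $V_x$, so $A\in\mathcal A$. ∎

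**Remark 1** If $\mathcal X$ is connected and $\Gamma$ is continuous, then $\tilde\Gamma(x,y)$ is invertible for nearby points, and (14) determines $a$ from a single value. Hence $\dim\mathcal A\le p^2$, and (3) involves only a finite-dimensional space of quadratic forms.

Call $\Gamma$ *irreducible* if $0$ and $1$ are the only orthogonal projections in $\mathcal A$. These are exactly the kernels for which the condition of Yu et al. remains necessary.

**Theorem 3** *If $\Gamma$ is irreducible, then $\Omega$ is admissible iff*

$$\forall f\in\mathcal H,\ g\in\mathcal H_0,\quad\|g\|<\|f\|\;\Rightarrow\;\Omega(g)\le\Omega(f),\tag{15}$$

*and strictly admissible iff (15) holds with $\Omega(g)<\Omega(f)$. If $\Gamma$ is not irreducible, some continuous convex admissible regularizer violates (15).*

*Proof:* The conditions are sufficient by Proposition 1. If $\Gamma$ is irreducible, the spectral theorem shows that $A^*A$ is a scalar for each $A\in\mathcal A$. Then $\|g\|<\|f\|$ implies (6) with $R=\emptyset$, and Theorem 2 applies.

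Otherwise, let $A\in\mathcal A$ be a nontrivial orthogonal projection and put $\Omega(f)=\|Af\|$. Choose $g\in\mathcal H_0$ with $Ag\ne0$, and $f\in\ker A$ with $\|f\|>\|g\|$. This pair violates (15). ∎

**Example 1** Consider the curl-free Gaussian kernel $\Gamma(x,y)=(I_d-zz^\top)e^{-|z|^2/2}$ on $\mathbb R^d$, where $z=x-y$ and $d\ge2$. It is smooth. It satisfies (A1), because its quadratic form is a Gaussian average over $\omega$ of $|\sum_j(\omega^\top u_j)e^{i\omega^\top x_j}|^2$.

If $a$ is a symmetric solution of (14), transposing (14) shows that $a(x)$ commutes with $\Gamma(x,y)^2$. Taking $|z|=1$, we see that $a(x)$ commutes with every $zz^\top$. So $a(x)$ is a scalar, which by (14) is constant. Thus $\Gamma$ is irreducible, and (15) characterizes its admissible regularizers.

Under lower semicontinuity the conditional kernels drop out of the characterization.

**Theorem 4** *An l.s.c. function $\Omega$ is admissible iff (3) holds for all $f,g\in\mathcal H$.*

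*Proof:* $\Leftarrow$: We have $\|AP_Sf\|=\|P_SAf\|\le\|Af\|$ for all $A\in\mathcal A$, so Proposition 1 applies.

$\Rightarrow$: Let $f,g$ satisfy the premise of (3), and choose $S_k$ with $P_{S_k}g\to g$. Then $g_k=(1-1/k)P_{S_k}g$ satisfies $g_k\lhd f$, with $R=\emptyset$. Hence $\Omega(g)\le\liminf_k\Omega(g_k)\le\Omega(f)$. ∎

Neither assumption on the kernel can simply be dropped.

**Example 2** The Brownian kernel $\kappa(s,t)=\min(s,t)$ on $(0,1]$ satisfies (A1), and it is irreducible by Proposition 4. It has $\|K_s-K_t\|=|s-t|^{1/2}$ and $\|f\|^2=\int|f'|^2$.

The projection $P_S$ averages $f'$ between consecutive points of $S\cup\{0\}$ and sets it to zero after the last point. By Jensen's inequality, $\Omega(f)=\int|f'|^4$ is admissible (compare Canu et al., 2009). However, $g=\kappa(\cdot,s)/\sqrt s$ has norm $1$ and $\Omega(g)=1/s$, while $f=2\kappa(\cdot,1)$ has norm $2$ and $\Omega(f)=16$. So (15) fails for small $s$, and the threshold $1/2$ in (A2) is sharp.

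**Example 3** The kernel $1+st$ on $[0,1]$ is smooth and irreducible but violates (A1). Here $P_S=1$ whenever $|S|\ge2$. The function equal to $0$ on multiples of kernel sections and to $1$ elsewhere is admissible and violates (15).

## 4. Extension to Matrices

In multi-task learning one often takes $\Gamma=\kappa I_p$. An element of $\mathcal H$ is then a tuple $f=(f_1,\dots,f_p)$ in the RKHS of $\kappa$, with Gram matrix $[f]=(\langle f_i,f_j\rangle)_{ij}$. For arbitrary linear data, monotonicity in the Gram matrix was shown to be necessary by Argyriou et al. (2009) under differentiability, and by Yu et al. (2013, Theorem 6) under semicontinuity. For point evaluations, Theorem 2 gives an exact condition with neither assumption.

The *centers* of a finite expansion in $\kappa$ are the points that carry a nonzero coefficient. We write $\preceq$ for the Löwner order.

**Theorem 5** *Let $\mathcal X\subseteq\mathbb R^d$ be open and connected, with $d\ge2$. Let $\kappa$ be a continuous scalar kernel satisfying (A1) and (A2), and let $\Gamma=\kappa I_p$. For $f\in\mathcal H$ and $g\in\mathcal H_0$, we have $g\lhd f$ iff both of the following hold:*

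*(a) $[g]\preceq[f]$;*

*(b) for each $c\in\ker([f]-[g])$, we have $c^\top f=c^\top g$, and $f=g$ at every center of $c^\top g$.*

*Hence $\Omega$ is admissible iff $\Omega(g)\le\Omega(f)$ for all such pairs. An l.s.c. function $\Omega$ is admissible iff it is a Löwner-nondecreasing function of $[f]$.*

*Proof:* For every finite $R$, the set $\mathcal X\setminus R$ is connected and $\Gamma^R=\kappa^RI_p$ is continuous. So the solutions of (14) for $\Gamma^R$ are the constant matrices $a$, acting by $f\mapsto af$. Since $\|af\|^2=\operatorname{tr}(a[f]a^\top)$, condition (6) becomes $[Q_Rg]\preceq r^2[Q_Rf]$. The l.s.c. statement follows in the same way from Theorem 4.

$\Rightarrow$: Write $g=P_{S_m}\cdots P_{S_1}f$. The projections act componentwise, so $\|c^\top g\|\le\|c^\top f\|$ for all $c$, which is (a). If equality holds for some $c$, then every factor fixes $c^\top f$. Thus $c^\top g=c^\top f$, and its centers lie in $\bigcap_iS_i$, where $f=g$.

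$\Leftarrow$: Put $D=[f]-[g]$, and let $R$ be the union of the centers of $c^\top g$ over $c\in\ker D$. This set is finite because $g\in\mathcal H_0$. By (b), $P_Rf=P_Rg$, so $[Q_Rf]-[Q_Rg]=D$. Also by (b), $\ker D\subseteq\ker[Q_Rf]$. Hence $[Q_Rf]\preceq CD$ for some $C>1$, and therefore $[Q_Rg]\preceq(1-1/C)[Q_Rf]$. ∎

**Example 4** Gram matrices alone do not decide the borderline pairs. Let $p=2$, take $x\ne y$, and put $h=\kappa(\cdot,x)+\kappa(\cdot,y)$. For a nonzero $u\perp h$, let $f=(h,u)$ and $g=(h,0)$.

If $u(x)=u(y)=0$, every admissible regularizer satisfies $\Omega(g)\le\Omega(f)$. If $u(x)=-u(y)\ne0$, then (b) fails, and some admissible regularizer has $\Omega(g)>\Omega(f)$. When $\|u\|=1$, the two cases have the same Gram matrices.

## 5. Conclusion

For matrix-valued kernels satisfying (A1) and (A2), we have determined all regularizers that obey the representer theorem for point evaluations. This answers the closing question of Yu et al. (2013) for these kernels. Their condition is necessary exactly when the kernel is irreducible. In general the additional freedom is described by the algebras of the kernel and of its conditional kernels.

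Our results do not cover infinite-dimensional outputs, kernels that are not strictly positive definite, or rougher kernels such as the Laplace kernel. Examples 2 and 3 show that in the last two cases a general characterization must take a different form.
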